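# Rank Collapse in Informative Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative subspace learning chooses a projection $W\in\mathbb R^{d\times q}$ by maximizing the Hilbert-Schmidt Independence Criterion (HSIC) between projected covariates and an outcome, and then matches samples in the projected space. We ask how many of its $q$ dimensions the projection can use. For a Gaussian kernel of fixed bandwidth, an outcome kernel bounded by one, and log-concave covariates, we prove that every stationary point of the population objective satisfies
$$\operatorname{rank}(W)\cdot\mathrm{HSIC}(W^TX,Y)\le 10 .$$
This holds for every $d$, $q$ and outcome, with or without regularization. For Gaussian covariates we find the best constant relative to the explained variance. Stationary points of the sample objective obey a similar bound with high probability once their HSIC exceeds a multiple of $d/n$. Thus a strongly informative subspace has little room for confounders. We construct a population in which matching on the HSIC-optimal subspace is unbiased, but retains almost all of the confounding bias after one purely prognostic covariate is added.

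## Introduction

Observational studies often record more covariates than nearest neighbor matching can handle, and its bias grows with their number (Abadie and Imbens 2006). Chang and Dy (2017) proposed to match on a projection $W^TX$ trained, within one treatment group, to maximize HSIC with the outcome minus a Frobenius penalty. They report that varying the subspace dimension $q$ from 1 to 10 had little effect on their results.

One would expect $q$ to control a trade-off. A small value gives close matches, and a large value protects against leaving out a confounder. In particular, $q=d$ with no penalty looks safe, because the optimizer may keep every direction on which the outcome depends. This suggests a question: *how many directions can the optimizer keep?*

We show that the answer is governed by the HSIC it attains. Widening the subspace adds variation to all pairwise distances, which damps the dependence already found. Each direction therefore costs an amount proportional to the current HSIC, while all directions draw their gains from one fixed budget. The argument needs the covariates to concentrate near a sphere in every subspace, as log-concave distributions do. It needs no low-dimensional structure in the outcome.

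Our contributions are: (1) a dimension-free bound on the rank of every stationary point, with versions for finite samples, gradient flow and kernel ridge regression; (2) examples showing that the population bound is sharp; (3) an example in which rank collapse prevents matching from removing confounding, for every $q$ and every penalty.

We first discuss earlier work, then state the bounds and test them on explicit models. The main inequality is proved in the text, and the remaining proofs are in the supplemental material.

## Related Work

HSIC was introduced by Gretton et al. (2005). Zhang and Yin (2015) use it to estimate a single index, and Wu et al. (2019) study its optimization over orthonormal projections. Matching on reduced covariates or learned metrics is analyzed by Luo and Zhu (2017) and Johnson, Quistorff, and Goldman (2019). Two lines of work are closest to ours.

- **Removal of noise.** Kernel objectives can discard irrelevant variables without a penalty (Jordan, Liu, and Ruan 2021). Chen et al. (2023) prove that global minimizers of kernel ridge regression with a learned linear map have rank at most $\dim S$. They assume that the regression function depends only on a subspace $S$, and that the remaining covariates are independent noise. Their sample result holds as $n\to\infty$ with $d$ fixed. Li and Ruan (2025) show that a gradient flow shrinks independent Gaussian noise directions monotonically.
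- **Loss of signal.** Liu and Ruan (2024) construct distributions for which HSIC feature selection omits a relevant feature.

Results of the first kind give no rank bound when every direction is relevant. Those of the second kind concern constructed distributions. Our bound covers every outcome and every stationary point, under a condition on the covariates alone. The idea of reading the sign of a kernel gradient from its Fourier expansion comes from the first line of work. We replace the independence assumption used there by Bessel's inequality and a thin-shell estimate.

## Proposed Analysis

Let $(X,Y)$ be drawn from one treatment group. We assume that $X\in\mathbb R^d$ has finite fourth moments and covariance $\Sigma$, with extreme eigenvalues $0<\sigma_-\le\sigma_+$. Put $Z=\Sigma^{-1/2}(X-\mathbb EX)$.

On the subspace we use the kernel $\exp(-|z-z'|^2/2)$. Any other fixed bandwidth only rescales $W$ and the penalty. The outcome kernel is $\ell(y,y')=\langle\psi(y),\psi(y')\rangle$, where $\psi$ is a measurable map into the unit ball of a separable real Hilbert space. Define
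$$f(X)=\mathbb E[\psi(Y)\mid X]-\mathbb E\psi(Y),\qquad V=\mathbb E\|f(X)\|^2\le1 .$$
We call $V$ the *explained variance*.

Let $X'$ be an independent copy of $X$ and $\Delta=X-X'$. Then $\mathrm{HSIC}(W^TX,Y)=H(WW^T)$, where
$$H(M)=\mathbb E\big[e^{-\Delta^TM\Delta/2}\langle f(X),f(X')\rangle\big].\tag{1}$$
The population objective of Chang and Dy is
$$J(W)=H(WW^T)-\lambda\|W\|_F^2,\qquad\lambda\ge0 .$$
Its gradient is $\nabla J(W)=2(G-\lambda I)W$, where $G$ is the gradient of $H$ at $M=WW^T$:
$$G=-\tfrac12\,\mathbb E\big[\Delta\Delta^Te^{-\Delta^TM\Delta/2}\langle f(X),f(X')\rangle\big].\tag{2}$$
We write $H$ for $H(WW^T)$ when $W$ is clear.

**Definition 1 (Shell Constant)** *Let*
$$\kappa=\sup_P\frac{\operatorname{Var}(|PZ|^2)}{\operatorname{rank}P},$$
*where $P$ ranges over nonzero orthogonal projections. Set $K=\max(2,\kappa)$ if $Z$ and $-Z$ have the same law, and $K=2+\kappa$ otherwise.*

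This constant does not grow with $d$ in three common cases.

- **Gaussian covariates** have $\kappa=K=2$.
- **Independent covariates** with kurtosis at most $\mu_4$ have $\kappa\le\max(2,\mu_4-1)$. Indeed, $\operatorname{Var}(Z^TPZ)=2\sum_{i\ne j}P_{ij}^2+\sum_iP_{ii}^2(\mathbb EZ_i^4-1)$.
- **Log-concave covariates** have $\kappa\le8$ and $K\le10$. A centered log-concave vector $U\in\mathbb R^k$ with identity covariance satisfies $\operatorname{Var}(|U|^2)\le8k$ (Chen and Klartag 2026, sharpening Klartag and Lehec 2025). The vector $PZ$ is of this type on the range of $P$.

If the covariates are log-concave in the whole population and the propensity score follows a linear logistic or probit model, then they are log-concave in each treatment group.

### Rank of the Learned Subspace

Write $\tilde G=\Sigma^{-1/2}G\Sigma^{-1/2}$.

**Lemma 1 (Trace Inequality)** *For every $M\succeq0$ and every orthogonal projection $P$ of rank $k$,*
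$$2\operatorname{tr}(P\tilde G)+kH(M)\le KV .$$

*Proof.* Assume $k\ge1$. Let $Z_1,\dots,Z_k$ be the coordinates of $PZ$ in an orthonormal basis of the range of $P$, and let $Q=|PZ|^2-k$. For $\omega\in\mathbb R^d$ put $g=f(X)e^{i\omega^TX}$ and
$$a(\omega)=\mathbb Eg,\qquad a_j(\omega)=\mathbb E[Z_jg],\qquad b(\omega)=\mathbb E[Qg].$$
These are vectors in the complexified feature space.

Now draw $\omega\sim\mathcal N(0,M)$. Since $\mathbb E_\omega e^{i\omega^T\Delta}=e^{-\Delta^TM\Delta/2}$, we have
$$H(M)=\mathbb E_\omega\|a(\omega)\|^2.\tag{3}$$
Substituting $|PZ-PZ'|^2=2k+Q+Q'-2\sum_jZ_jZ_j'$ into (2) gives
$$2\operatorname{tr}(P\tilde G)=\mathbb E_\omega\Big[2\sum_j\|a_j\|^2-2\operatorname{Re}\langle b,a\rangle-2k\|a\|^2\Big].$$
Because $-2\operatorname{Re}\langle b,a\rangle-k\|a\|^2\le\|b\|^2/k$, it follows that
$$2\operatorname{tr}(P\tilde G)+kH\le\mathbb E_\omega\Big[2\sum_j\|a_j\|^2+\frac{\|b\|^2}{k}\Big].\tag{4}$$

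For each $\omega$ we have $\mathbb E\|g\|^2=V$. The $Z_j$ are orthonormal, so Bessel's inequality gives $\sum_j\|a_j\|^2\le V$. Cauchy-Schwarz gives $\|b\|^2\le\kappa kV$. Hence (4) is at most $(2+\kappa)V$.

If $Z$ is symmetric, then $Q$ is orthogonal to every $Z_j$. Bessel's inequality then gives $\sum_j\|a_j\|^2+\|b\|^2/\mathbb EQ^2\le V$, with the last term omitted if $Q=0$. Hence (4) is at most $\max(2,\kappa)V$. ∎

**Theorem 1 (Rank Bound)** *For every $q\ge1$ and $\lambda\ge0$, every stationary point $W$ of $J$ satisfies*
$$\operatorname{rank}(W)\Big(H+\frac{2\lambda}{\sigma_+}\Big)\le KV .$$

*Proof.* Stationarity means $GW=\lambda W$. For $U=\Sigma^{1/2}W$ this reads $\tilde GU=\lambda\Sigma^{-1}U$. Let $P$ project onto the range of $U$. Then
$$\operatorname{tr}(P\tilde G)=\lambda\operatorname{tr}(P\Sigma^{-1})\ge\lambda\operatorname{rank}(W)/\sigma_+,$$
and Lemma 1 applies. ∎

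The problem with $q=1$ therefore bounds how large a $q$ can matter. Suppose $\lambda>0$, and let $J_1$ be the optimal value for $q=1$. For any $q$, a maximizer has $H\ge J_1$, so its rank is at most
$$q^*=\frac{KV}{J_1+2\lambda/\sigma_+}.$$
Consequently the set of optimal matching metrics $WW^T$ is the same for all $q\ge q^*$.

### Finite Samples

Rank is not continuous, so convergence of the objective does not transfer Theorem 1 to samples. We transfer the trace inequality instead. Let $H_n$ and $J_n$ denote $H$ and $J$ under the empirical distribution. Up to the factor $n/(n-1)$, $H_n$ is the estimator in Definition 1 of Chang and Dy.

**Theorem 2 (Sample Rank Bound)** *Let $X_1,\dots,X_n$ be independent copies of a log-concave $X$, with $n\ge d$, and let $0<\delta<1$. With probability at least $1-\delta$, every stationary point $W$ of $J_n$ satisfies*
$$\operatorname{rank}(W)\Big(H_n+\frac{2\lambda}{\sigma_+}-\frac{Cd}{\delta^2n}\Big)\le67,$$
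*simultaneously for all $q$, all $\lambda\ge0$ and all outcome values $y_1,\dots,y_n$. Here $C$ is an absolute constant.*

On this event, a stationary point with $H_n\ge2Cd/(\delta^2n)$ has rank at most $134/H_n$. The dimension may grow in proportion to $n$, and the outcomes may be chosen after seeing the covariates.

### Optimization

An optimizer stops before it reaches exact stationarity. The next result bounds the distance to a low-rank matrix by the size of the gradient, and shows how quickly gradient ascent suppresses the extra directions. Let $s_k$ denote the $k$-th largest singular value, and put $N=\sigma_+KV$.

**Theorem 3 (Stability and Speed)**

*(a) Let $W$ be any matrix with $\alpha=\sigma_-H+2\lambda>0$. Then $W$ is within Frobenius distance $2\|\nabla J(W)\|_F/\alpha$ of a matrix of rank at most $2N/\alpha$.*

*(b) Let $\dot W_t=\nabla J(W_t)$ and $\alpha_0=\sigma_-\max(J(W_0),0)+2\lambda$. For all $t\ge0$ and $k\le\min(d,q)$,*
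$$s_k(W_t)\le s_1(W_0)\,e^{-(\alpha_0-N/k)t}.$$

When $\alpha_0>0$, all singular values beyond the first $N/\alpha_0$ decay exponentially. This holds even if $\lambda=0$.

### Kernel Ridge Regression

The proofs of Lemma 1 and Theorem 1 use only that $f$ is square integrable. We may therefore apply them to a regression residual. Let $Y$ be real with $\mathbb EY^2<\infty$. For $\gamma>0$ define
$$R(W)=\min_F\ \mathbb E\big(Y-F(W^TX)\big)^2+\gamma\|F\|^2,$$
where $F$ ranges over the reproducing kernel Hilbert space of the Gaussian kernel. This is the objective of Chen et al. (2023) for that kernel.

**Corollary 1 (Learned Metrics in Regression)** *Every stationary point $W$ of $R$ satisfies*
$$\operatorname{rank}(W)\,\big(\mathbb EY^2-R(W)\big)\le K\,\frac{1+\gamma}{\gamma^2}\,\mathbb EY^2 .$$

Thus, for a fixed ridge parameter and log-concave covariates, any stationary point that achieves a fixed relative gain has bounded rank, whatever the regression function.

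## Results on Explicit Models

In this section $Y\in\{-1,1\}$ and $\ell(y,y')=yy'$. Any other outcome kernel that separates the two values, including a Gaussian kernel, multiplies $H$ and $V$ by a common positive constant. All maximizers are global maximizers of the population objective.

### Radial Outcomes

We first examine whether Theorem 1 can be improved. For $x\in\mathbb R^d$ let
$$h_d(x)=\sin\Big(\frac{\theta|x|^2}{2}-\frac d2\arctan\theta\Big),\qquad\theta=d^{-1/2}.$$

**Theorem 4 (Sharpness)** *Let $q$ equal the number of covariates.*

*(a) Let $X\sim\mathcal N(0,I_d)$ and $\mathbb E[Y\mid X]=h_d(X)$. There is $c_0>0$ such that, for all large $d$ and all $0\le\lambda\le c_0/d$, every maximizer has rank $d$. Moreover $d\max H\to e^{-5/2}$.*

*(b) Fix $\beta>0$. Let $Y$ be uniform on $\{-1,1\}$ and $X\mid Y\sim\mathcal N\big(0,(1+Y\sqrt{\beta/d})I_d\big)$. For $\lambda=0$ and all large $d$, every maximizer has rank $d$. Moreover $\Sigma=I$, $\kappa\to2+\beta$ and $d\max H\to\beta e^{-2}$.*

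*(c) For every $\epsilon>0$ there are a standard Gaussian vector $X$ and a binary outcome with $V>0$ such that, for $\lambda=0$, every maximizer satisfies $\operatorname{rank}(W)H\ge(2-\epsilon)V$.*

Part (a) shows that ranks of order $1/H$ and $1/\lambda$ occur. Part (b) shows that the bound must grow linearly in $\kappa$, so a condition on the covariance alone would not suffice. Part (c) shows that the Gaussian constant $K=2$ is optimal, even among global maximizers.

### A Confounded Population

Let $X=(X_0,\bar X)\in\mathbb R\times\mathbb R^d$, and let $T$ be a treatment indicator with $\mathbb P(T=1)=1/2$. The population is generated as follows.

- Control covariates are standard Gaussian.
- Treated covariates have density $1+h_d(\bar X)/2$ relative to the controls. The proof of Theorem 4 shows that $h_d$ has Gaussian mean zero, so this is a density.
- Both potential outcomes equal $Y$, and $\mathbb E[Y\mid X,T]=m(X)$.

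Unconfoundedness holds, the propensity score lies in $[1/3,3/5]$, and the treatment has no effect. The covariate $X_0$ is independent of $(\bar X,T)$, so it is not a confounder.

We learn $W$ from the control distribution. Exact matching on $W^TX$ then estimates the average effect on the treated with bias
$$B(W)=\mathbb E\big[Y-\mathbb E(Y\mid W^TX,T=0)\,\big|\,T=1\big].$$
The unadjusted difference in means has bias $B(0)$.

**Theorem 5 (A Predictor Displaces the Confounders)**

*(a) For every $m$, every stationary point with $H+2\lambda>0$ satisfies*
$$|B(W)-B(0)|\le\frac{V}{\sqrt{2d(H+2\lambda)}} .$$

*(b) Let $m(X)=\big(\operatorname{sign}X_0+h_d(\bar X)\big)/2$. Then $B(0)\to(1-e^{-1})/8$ as $d\to\infty$. Suppose that only $\bar X$ is supplied to the method, with $q=d$, $\lambda\le c_0/(4d)$ and $d$ large. Then every maximizer has zero bias. If $X_0$ is supplied as well, then for every $q\ge1$ and $\lambda\ge0$, every maximizer satisfies*
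$$\operatorname{rank}(W)\le32,\qquad|B(W)-B(0)|\le2/\sqrt d .$$

The two analyses in (b) use the same population. Recording one more predictor raises the attainable HSIC from order $1/d$ to a constant. Theorem 1 then forces the optimizer to discard almost all confounding directions.

## Conclusion

For covariates with a bounded shell constant, the HSIC attained at a stationary point limits the rank of the learned subspace, and the limit is sharp. Increasing $q$ beyond it leaves the optimal metrics unchanged. Insensitivity to $q$ therefore does not show that all confounders have been retained.

Our bounds do not say that $q=1$ is optimal. They concern the exact Gaussian kernel with a bandwidth held fixed during optimization. We do not claim exact low rank when that kernel is replaced by finitely many random Fourier features, although Theorem 3(a) applies to the output of any algorithm. We also leave open whether the level $d/n$ in Theorem 2 is necessary.

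## Supplemental Material

### Proof of Theorem 2

Write $\mathbb E_n$ for the empirical mean. Let $z_1,\dots,z_n$ be the observations standardized by the *population* mean and covariance. Let $\mathcal U$ consist of the zero function and all functions
$$u_P(z)=\frac{\operatorname{tr}\big(P(zz^T-I)\big)}{\operatorname{rank}P}.$$
Define
$$\varepsilon=\|\mathbb E_nZZ^T-I\|_{\rm op},\qquad D=\sup_{u\in\mathcal U}(\mathbb E_n-\mathbb E)|u(Z)|\ge0 .$$
Both quantities depend on the covariates only.

**A deterministic bound.** The derivation of (4) did not use the mean or covariance of $Z$, so (4) holds for the empirical distribution. There $\mathbb E_n\|g\|^2\le1$ and $\|g\|\le2$. The map $g\mapsto\mathbb E_n[Z\otimes g]$ has squared norm $\|\mathbb E_nZZ^T\|_{\rm op}$. Therefore
$$2\sum_j\|a_j\|^2\le2+2\varepsilon\le3+k\varepsilon^2 .$$
Since $\kappa\le8$, we also have
$$\|b\|\le2\,\mathbb E_n|Q|\le2\big(\sqrt{8k}+kD\big),$$
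and so $\|b\|^2/k\le64+8kD^2$. With $\eta=8D^2+\varepsilon^2$, inequality (4) becomes
$$2\operatorname{tr}(P\tilde G_n)+k(H_n-\eta)\le67 .$$
The proof of Theorem 1 now gives $\operatorname{rank}(W)(H_n+2\lambda/\sigma_+-\eta)\le67$ at every stationary point.

**The size of $\eta$.** Let $\xi_i$ be independent random signs. Symmetrization, the contraction principle and desymmetrization (Ledoux and Talagrand 1991) give
$$\mathbb ED\le2\,\mathbb E\sup_{u\in\mathcal U}\frac1n\sum_i\xi_iu(z_i)\le2\,\mathbb E\Big\|\frac1n\sum_i\xi_i(z_iz_i^T-I)\Big\|_{\rm op}\le4\,\mathbb E\varepsilon .$$

We use two published facts, both with absolute constants.

1. For isotropic log-concave samples with $n\ge d$, we have $\varepsilon\le C_1\sqrt{d/n}$ with probability at least $1-2e^{-c_1\sqrt d}$ (Adamczak et al. 2011).
2. For a Banach-space-valued polynomial of degree at most two in a log-concave vector, the mean of its norm is at most $C_2$ times the median (Carbery and Wright 2001).

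The vector $(z_1,\dots,z_n)$ is log-concave. Hence $\mathbb E\varepsilon\le C_1C_2\sqrt{d/n}$ whenever $d$ exceeds an absolute constant. For smaller $d$, the Frobenius norm gives
$$\mathbb E\varepsilon\le\sqrt{\mathbb E|Z|^4/n}\le\sqrt{(d^2+8d)/n}.$$
In both cases $\mathbb E\sqrt\eta\le3\,\mathbb ED+\mathbb E\varepsilon\le\sqrt{Cd/n}$ for an absolute $C$. By Markov's inequality, $\eta\le Cd/(\delta^2n)$ with probability at least $1-\delta$. ∎

### Proof of Theorem 3

Apply Lemma 1 to the projection onto the positive eigenspace of $2\tilde G+HI$. It shows that the positive part of this matrix has trace at most $KV$. Conjugating by $\Sigma^{1/2}$, we find that $A=2(G-\lambda I)$ satisfies
$$A\preceq E-(\sigma_-H+2\lambda)I\quad\text{for some }E\succeq0\text{ with }\operatorname{tr}E\le N.\tag{5}$$
Recall that $\nabla J(W)=AW$.

**(a)** By (5), at most $2N/\alpha$ eigenvalues of $A$ exceed $-\alpha/2$. Let $\Pi$ project onto their eigenvectors. Since $\Pi$ commutes with $A$,
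$$\|AW\|_F\ge\|A(I-\Pi)W\|_F\ge\frac\alpha2\|W-\Pi W\|_F .$$
Thus $\Pi W$ is the required matrix.

**(b)** We use the volume contraction argument familiar from attractor dimension bounds (Constantin and Foias 1985). The Gaussian kernel has a bounded Hessian, so $\nabla J$ is Lipschitz and the flow exists for all time. Along the flow $H\ge\max(J(W_0),0)$, because $J$ is nondecreasing.

Fix $t$ with $s_k(W_t)>0$. Let $O\in\mathbb R^{q\times k}$ hold the top $k$ right singular vectors of $W_t$. The matrix $U_v=W_vO$ solves the linear equation $\dot U_v=A_vU_v$, so it has rank $k$ for all $v\in[0,t]$. Let $P_v$ project onto its range. By (5),
$$\frac{d}{dv}\log\det(U_v^TU_v)=2\operatorname{tr}(P_vA_v)\le2(N-k\alpha_0).$$
Integrating gives
$$s_k(W_t)^{2k}\le\det(U_t^TU_t)\le s_1(W_0)^{2k}e^{2t(N-k\alpha_0)}.\qquad∎$$

### Proof of Corollary 1

Let $S$ be the integral operator with kernel $e^{-|W^T(x-x')|^2/2}$ on square-integrable functions of $(X,Y)$. Then $0\preceq S\preceq I$, and the ridge regression formula reads
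$$R(W)=\langle Y,(I+S/\gamma)^{-1}Y\rangle .$$
The first and second derivatives of the kernel in $W$ are bounded by multiples of $|\Delta|$ and $|\Delta|^2$. Hence $S$ is differentiable in $W$ in Hilbert-Schmidt norm.

Put $r=(I+S/\gamma)^{-1}Y$. Differentiating the inverse gives $\nabla R=-\gamma^{-1}\nabla_W\langle r,Sr\rangle$, with $r$ held fixed. The form $\langle r,Sr\rangle$ equals (1) with $f=\mathbb E[r\mid X]$. At a stationary point, Theorem 1 with $\lambda=0$ therefore gives
$$\operatorname{rank}(W)\langle r,Sr\rangle\le K\,\mathbb Er^2\le K\,\mathbb EY^2 .$$
Finally, the spectral theorem gives
$$\langle r,Sr\rangle=\gamma^2\langle Y,S(S+\gamma I)^{-2}Y\rangle\ge\frac{\gamma^2}{1+\gamma}\langle Y,S(S+\gamma I)^{-1}Y\rangle=\frac{\gamma^2}{1+\gamma}\big(\mathbb EY^2-R(W)\big).\qquad∎$$

### Proof of Theorem 4

Since $q$ equals the number of covariates, we maximize $H(M)-\lambda\operatorname{tr}M$ over all $M\succeq0$. In each example $X$ has a density, so $a(\omega)\to0$ as $|\omega|\to\infty$. By (3), $H(M)\to0$ as $\|M\|\to\infty$, and maximizers exist.

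In the next lemma the covariate space is $\mathbb R^d$ or $\mathbb R\times\mathbb R^d$. We write $\omega=(t,\bar\omega)$, omitting $t$ in the first case, and put $s=|\bar\omega|^2$.

**Lemma 2 (Large Rank)** *Along a sequence $d\to\infty$, suppose that $|a(\omega)|^2=c_dF_d(t,s)$, where $c_d>0$, $F_d$ is smooth, and $\partial_s^2F_d$ is bounded uniformly in $d,t,s$. Let $M_d$ be a maximizer for some penalty $\lambda_d$. Suppose that under $\omega\sim\mathcal N(0,M_d)$ the variable $s$ converges in probability to a positive constant, and $\partial_s^2F_d(t,s)$ converges in probability to a negative constant. Then $\operatorname{rank}M_d\ge d$ for all large $d$.*

*Proof.* If $M_d$ has rank at most one, then $s$ is a multiple of a $\chi^2_1$ variable. Such variables cannot converge in probability to a positive constant. So for large $d$ the rank is at least two, and the range of $M_d$ contains a unit vector $u$ with no $t$-component.

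Suppose that the rank is below $d$. Then the null space also contains a unit vector $v$ with no $t$-component. Optimality gives
$$u^TGu=\lambda_d\ge v^TGv .$$

By (2), $G=\frac12\mathbb E_\omega\nabla^2|a|^2$. For a unit vector $w$ with no $t$-component, this means
$$w^TGw=c_d\,\mathbb E\big[\partial_sF_d+2(w^T\omega)^2\partial_s^2F_d\big].$$
Since $v^T\omega=0$ almost surely, we obtain $\mathbb E[\zeta^2\partial_s^2F_d]\ge0$, where $\zeta=u^T\omega/\sqrt{u^TM_du}$ is standard normal. But $\partial_s^2F_d$ is bounded, so it converges to its negative limit in $L^2$. By Cauchy-Schwarz, $\mathbb E[\zeta^2\partial_s^2F_d]$ has the same negative limit. This is a contradiction for large $d$. ∎

**Parts (a) and (b).** For standard Gaussian $X$,
$$\mathbb E\big[e^{i\theta|X|^2/2}\cos(\omega^TX)\big]=(1-i\theta)^{-d/2}e^{-s/(2(1-i\theta))}.$$
Multiply by $e^{-i(d/2)\arctan\theta}$ and take imaginary parts. As $h_d$ is even, this gives
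$$\mathbb E\big[h_d(X)e^{i\omega^TX}\big]=-(1+\theta^2)^{-d/4}e^{-\tilde s/2}\sin(\theta\tilde s/2),\qquad\tilde s=\frac{s}{1+\theta^2}.$$
Setting $\omega=0$ shows $\mathbb Eh_d=0$. Hence this expression is $a(\omega)$ in part (a).

In part (b), put $\vartheta=\sqrt{\beta/d}$. Then
$$a(\omega)=\mathbb E\big[Ye^{i\omega^TX}\big]=-e^{-s/2}\sinh(\vartheta s/2).$$
Conditioning on $Y$ gives $\Sigma=I$ and $\operatorname{Var}(|PX|^2)=2k(1+\vartheta^2)+k^2\vartheta^2$ for $P$ of rank $k$. Hence $\kappa=2+2\vartheta^2+\beta$.

In both parts, $F_d=d|a|^2$ converges uniformly on $[0,\infty)$, together with its first two derivatives, to
$$F(s)=\tfrac14\Lambda s^2e^{-s}.$$
Here $\Lambda=e^{-1/2}$ in (a) and $\Lambda=\beta$ in (b). The function $F$ vanishes at infinity and has its unique maximum $\Lambda e^{-2}$ at $s=2$, where $F''<0$.

Let $\lambda_d=o(1/d)$. Under the trial matrix $(2/d)I$, we have $s\to2$ in probability, and the penalty is $2\lambda_d$. So $d$ times the optimal value tends to $F(2)$. Under any sequence of maximizers, it follows that $\mathbb EF(s)\to F(2)$, which forces $s\to2$ in probability. Lemma 2 then gives rank $d$ for large $d$.

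Taking $\lambda_d=0$ proves (b) and the limit in (a). If no constant $c_0$ worked in (a), there would be a sequence $d\to\infty$ with $d\lambda_d\to0$ and maximizers of rank below $d$. We have just excluded this.

**Part (c).** We first use an unbounded $f$. Fix $c\in(1/2,1)$ and let $L=(\log d)^{1/4}$. Let $\nu$ be the law of the sum of two independent uniform variables on $[-L,L]$. Its characteristic function is $\chi(t)=(\sin(Lt)/(Lt))^2\in[0,1]$. For standard Gaussian $X=(X_0,\bar X)\in\mathbb R\times\mathbb R^d$, define
$$p(x_0)=\int e^{x_0y-y^2/2}\,\nu(dy),\qquad f(X)=1-p(X_0)-c\big(|\bar X|^2-d\big).$$
We have $\mathbb Ep=1$ and $\mathbb Ep^2=\iint e^{yy'}\nu(dy)\nu(dy')\le e^{4L^2}=o(d)$. Hence $\mathbb Ef=0$ and $V=2c^2d+o(d)$. Direct integration gives
$$|a(\omega)|^2=\Psi(t,\chi(t),s),\qquad\Psi(t,x,s)=e^{-t^2-s}(1-x+cs)^2 .$$

On $\mathbb R\times[0,1]\times[0,\infty)$, the function $\Psi$ vanishes at infinity. Its unique maximizer is $(0,0,s^*)$, where $s^*=2-1/c>0$, and its maximum is $4c^2e^{-s^*}$. The derivative $\partial_s^2\Psi$ is bounded and equals $-2c^2e^{-s^*}$ at the maximizer.

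Under the trial matrix $\operatorname{diag}\big(1/L,(s^*/d)I_d\big)$, the triple $(t,\chi(t),s)$ converges in probability to $(0,0,s^*)$. Thus $\max H\to\max\Psi$, and the same convergence must hold under any sequence of maximizers. By Lemma 2, all maximizers have rank at least $d$ when $d$ is large. Moreover,
$$\frac{d\max H}{V}\to2e^{-s^*}.$$
Choose $c$ close to $1/2$, and then fix $d$ large, so that this ratio exceeds $2-\epsilon$.

It remains to realize the example with a binary outcome. By (3), replacing $f$ by $\tilde f$ changes $\sqrt{H(M)}$ by at most $\|f-\tilde f\|_{L^2}$, uniformly in $M$. The closed set $\{\operatorname{rank}M<d\}$ contains no maximizer, and $H$ is continuous and vanishes at infinity. So the supremum of $H$ on that set is strictly below $\max H$.

Consequently, a bounded centered $\tilde f$ close enough to $f$ preserves both the rank bound and the strict inequality for the ratio. Take $\mathbb E[Y\mid X]=\tilde f/\|\tilde f\|_\infty$. This rescaling changes neither the maximizers nor $H/V$. ∎

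### Proof of Theorem 5

Write $\mathbb E_0$ for expectation over the controls and $\|\cdot\|_2$ for the corresponding norm. Put $\rho=h_d(\bar X)/2$, $U=W^TX$ and $r=\operatorname{rank}W$. Here $f=m-\mathbb E_0m$. Since $\mathbb E_0\rho=0$,
$$B(W)=\mathbb E_0\big[(1+\rho)(m-\mathbb E_0[m\mid U])\big]=\mathbb E_0[\rho m]-\mathbb E_0\big[f\,\mathbb E_0[\rho\mid U]\big].$$
The first term is $B(0)$.

The vector $U$ is a function of $X_0$ and a projection of $\bar X$ of rank $k\le\min(r,d)$. By independence and rotation invariance,
$$\|\mathbb E_0[\rho\mid U]\|_2\le\|\mathbb E_0[\rho\mid\bar X_1,\dots,\bar X_k]\|_2 .$$
We bound the right side by a standard argument (see Dembo, Kagan, and Shepp 2001). In the Hoeffding decomposition $\rho=\sum_{S\ne\emptyset}\rho_S$, symmetry makes $\|\rho_S\|_2$ depend only on $|S|$. Conditioning retains a fraction $\binom kj/\binom dj\le k/d$ of the terms of order $j$. As $\|\rho\|_2\le1/2$, we conclude that
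$$|B(W)-B(0)|\le\tfrac12\sqrt{rV/d}.\tag{6}$$
Theorem 1 gives $r\le2V/(H+2\lambda)$, which proves (a).

For (b), we have $B(0)=\mathbb E_0h_d^2/4$. By the central limit theorem, the argument of the sine in $h_d$ converges in law to $\mathcal N(0,1/2)$. Hence $\mathbb E_0h_d^2\to(1-e^{-1})/2$.

Suppose first that only $\bar X$ is supplied. Then $\mathbb E[Y\mid\bar X,T]=h_d(\bar X)/2$, so $H$ is one quarter of the function in Theorem 4(a). For $\lambda\le c_0/(4d)$ and large $d$, every maximizer is therefore invertible. Matching on it is matching on $\bar X$, and the bias is zero.

Suppose now that $X_0$ is supplied as well, and let $e_0$ be its coordinate vector. Then $V\le1/2$, and
$$|a(te_0)|=\tfrac12\big|\mathbb E_0\sin(t|X_0|)\big|=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\int_0^{|t|}e^{u^2/2}\,du\ge\frac{|t|e^{-t^2/2}}{\sqrt{2\pi}} .$$
By (3), $H(e_0e_0^T)\ge3^{-3/2}/(2\pi)>1/33$. Comparing any maximizer $W$ with the matrix $[e_0,0,\dots,0]$ gives
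$$H(WW^T)+2\lambda\ge J(W)+\lambda\ge H(e_0e_0^T)>\tfrac1{33}.$$
Theorem 1 yields $r\le32$, and (6) yields $|B(W)-B(0)|\le2/\sqrt d$. ∎
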